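\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{\LARGE \bf A Short Proof of the Regret Bound for $\mathcal{H}_{\infty}$ Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\mathcal{H}_\infty$ controller prepares for a disturbance that may never arrive. For fully observed linear systems with quadratic costs, Karapetyan, Iannelli and Lygeros bounded the resulting dynamic regret by a linear plus a quadratic term in the distance between the realized and the worst-case disturbance, when the former has energy at most one and the latter has energy one. We give a short proof of their theorem, with the same assumptions and constants. It consists of an orthogonality relation and a Lyapunov estimate, and never computes the optimal offline controller. The proof also yields a sharper bound, which has no linear term.
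\end{abstract}

\section{INTRODUCTION}

This paper concerns linear time-invariant systems driven by disturbances of finite energy. The $\mathcal{H}_\infty$ controller treats the disturbance as the opponent in a zero-sum game \cite{basar}. For a suitable set of nonzero initial states, the opponent has an optimal open loop strategy $w^\star$ that uses its entire energy budget \cite{didinsky}. When another signal $w$ occurs, the price of having prepared for $w^\star$ can be measured by the \textit{dynamic regret}, the cost in excess of that of the best input sequence in hindsight.

Karapetyan, Iannelli and Lygeros \cite{kil} proved that, for these initial states and a unit energy budget, the regret is at most $k_1\|w-w^\star\|+k_2\|w-w^\star\|^2$, with explicit constants. They obtain the cost-to-go of the $\mathcal{H}_\infty$ controller by backward induction and subtract that of the optimal offline controller, taken from \cite{goel,yu}. The saddle point property shows that the difference vanishes at $w^\star$. This leaves seven series, which they estimate separately.

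Regret in linear quadratic control is known to be a sum of squares. This follows by completing the square around the noncausal optimum \cite{hassibi,sabag}, or from a cost difference lemma \cite{foster,zhang}; both representations involve the offline controller. Work subsequent to \cite{kil} has considered the regret of minimax adaptive control \cite{renganathan} and of $\mathcal{H}_\infty$ control with preview \cite{liu}. We know of no other proof of the bound in \cite{kil}.

Our starting point is the observation of \cite{kil} that the regret vanishes at $w^\star$. We verify it in its first-order form, as an orthogonality relation, using the classical costate of the game \cite{basar}. We then complete the square around the \emph{worst-case} trajectory. This removes the initial state and all linear terms, and the remaining offline cost can be discarded because it is nonnegative. Only the cost of a stable closed loop started at rest has to be estimated. The proof therefore needs neither the offline controller, nor its cost-to-go, nor the saddle point theorem. It also gives the finite horizon bound of \cite{kil}, whose constants require a positive definite state weight.

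\textit{Notation}: We write $\|\cdot\|$ for the Euclidean and spectral norms and $\rho(\cdot)$ for the spectral radius. The energy of a signal is $\|w\|^2=\sum_t\|w_t\|^2$, and $\mathcal{L}_2$ is the space of signals of finite energy.

\section{PRELIMINARIES}

The setting is that of \cite{kil}. The system is
\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_t, \qquad \|x_0\|\le X,
\label{eq:model}
\end{equation}
with $x_t,w_t\in\mathbb{R}^n$ and $u_t\in\mathbb{R}^m$, and the cost over $T$ steps is
\begin{equation*}
J^T(u,w;x_0)=x_T^\top Q_Tx_T+\sum_{t<T}\ell_t,
\end{equation*}
where $\ell_t=x_t^\top Qx_t+u_t^\top Ru_t$. Throughout, $Q,Q_T\succeq0$, $R\succ0$, $(A,B)$ is stabilizable, $(A,Q)$ is detectable, and $w\in\mathcal{L}_2$. The infinite horizon cost is $J=\sum_{t\ge0}\ell_t$.

Detectability has the following standard consequence. Choose $L$ with $\rho(A-LQ)<1$ and view \eqref{eq:model} as the stable system $x_{t+1}=(A-LQ)x_t+(LQx_t+Bu_t+w_t)$. Then
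\begin{equation}
\sum_{t\le T}\|x_t\|^2\le C\Bigl(\|x_0\|^2+\|w\|^2+\sum_{t<T}\ell_t\Bigr)
\label{eq:detect}
\end{equation}
with $C$ depending only on $A,B,Q,R,L$. In particular, $x_t\to0$ whenever $J<\infty$, and $J=\lim_{T\to\infty}J^T$.

\subsection{The $\mathcal{H}_\infty$ Problem}

The $\mathcal{H}_\infty$ controller, denoted by $u^\infty$, is the causal policy whose largest cost over $\|w\|=1$ is smallest. Over an infinite horizon it is also required to be internally stabilizing. Apart from this stability, we use only its formula, recalled in Section~\ref{sec:worst}.

\subsection{Regret Definition}

The dynamic regret of $u^\infty$ is
\begin{equation}
\mathcal{R}(\mathcal{H}_\infty,w)=J(u^\infty,w;x_0)-\inf_u J(u,w;x_0),
\label{eq:regret}
\end{equation}
where $u$ ranges over all input sequences. Replacing $J$ by $J^T$ defines $\mathcal{R}_T$. In \cite{kil} the regret is considered for $\|w\|\le1$.

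\section{REGRET BOUNDS FOR $\mathcal{H}_\infty$ CONTROL}

\subsection{The Worst-Case Disturbance}
\label{sec:worst}

\subsubsection{Finite horizon}
For a level $\gamma>0$, the Riccati equations of the game are
\begin{equation}
\begin{aligned}
\Lambda_t&=I+(BR^{-1}B^\top-\gamma^{-2}I)M_{t+1},\\
M_t&=Q+A^\top M_{t+1}\Lambda_t^{-1}A,
\end{aligned}
\label{eq:riccati}
\end{equation}
with $M_T=Q_T$. Call $\gamma$ admissible if, for $0\le t<T$, $\Lambda_t$ is invertible and $M_{t+1}\prec\gamma^2I$. The controller is $u_t^\infty=-K_t^\infty x_t$, with gain and closed-loop matrix
\begin{equation*}
K_t^\infty=R^{-1}B^\top M_{t+1}\Lambda_t^{-1}A,\qquad F_t^\infty=A-BK_t^\infty.
\end{equation*}
The worst-case disturbance is generated from $\bar x_0=x_0$ by
\begin{equation*}
\bar x_{t+1}=\Lambda_t^{-1}A\bar x_t,\qquad w_t^\star=\gamma^{-2}M_{t+1}\bar x_{t+1}.
\end{equation*}
Put $\bar u_t=-K_t^\infty\bar x_t$ and introduce the costate $p_t=M_t\bar x_t$. Then
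\begin{gather}
R\bar u_t=-B^\top p_{t+1},\qquad Q\bar x_t=p_t-A^\top p_{t+1},
\label{eq:costate}\\
\bar x_{t+1}=A\bar x_t+B\bar u_t+w_t^\star.
\label{eq:nominal}
\end{gather}
The first identity restates the definition of $K_t^\infty$, the second is the equation for $M_t$ applied to $\bar x_t$, and the third is $\Lambda_t\bar x_{t+1}=A\bar x_t$ written out.

\subsubsection{Infinite horizon}
Here $M_t\equiv M$ is the minimal positive semidefinite stationary solution of \eqref{eq:riccati}, and the matrices lose their time index. Admissibility now includes the existence of $M$ and the stability $\rho(F^\infty)<1$ of the closed loop. Identities \eqref{eq:costate} and \eqref{eq:nominal} are unchanged.

For either horizon, $X_s$ denotes the set of initial states for which some admissible $\gamma$ gives $\|w^\star\|=1$. For $x_0\in X_s$, the $\mathcal{H}_\infty$ controller studied in \cite{kil} is $u^\infty$ with this $\gamma$. Following \cite{kil}, we call $\Delta w=w-w^\star$ the \textit{disturbance-reality gap}.

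\subsection{Regret Analysis}

\subsubsection{Infinite horizon}
Fix an admissible $\gamma$. The first lemma eliminates both the offline controller and the initial state.

\begin{lemma}
\label{lem:shift}
If $w,w^\star\in\mathcal{L}_2$, then
\begin{equation*}
\mathcal{R}(\mathcal{H}_\infty,w)\le J(u^\infty,\Delta w;0).
\end{equation*}
\end{lemma}

\textit{Proof}: For trajectories $z=(x,u)$ and $z'=(x',u')$ of finite cost, write
\begin{equation*}
\langle z,z'\rangle=\sum_{t\ge0}\bigl(x_t^\top Qx'_t+u_t^\top Ru'_t\bigr),
\end{equation*}
so that $|z|^2:=\langle z,z\rangle$ is the cost of $z$. Let $z$ be the closed-loop trajectory under $w$, and let $z'$ be any trajectory of finite cost under $w$, both starting at $x_0$. By \eqref{eq:nominal}, $\bar z=(\bar x,\bar u)$ is the closed-loop trajectory from $x_0$ under $w^\star$. Stability gives $z$ and $\bar z$ finite cost.

The difference $(\xi,\nu)=z-z'$ satisfies $\xi_0=0$ and $\xi_{t+1}=A\xi_t+B\nu_t$. Hence, by \eqref{eq:costate},
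\begin{equation}
\bar x_t^\top Q\xi_t+\bar u_t^\top R\nu_t=p_t^\top\xi_t-p_{t+1}^\top\xi_{t+1}.
\label{eq:telescope}
\end{equation}
By \eqref{eq:detect}, $p_t$ and $\xi_t$ tend to zero. Summing \eqref{eq:telescope} therefore gives $\langle\bar z,z-z'\rangle=0$, that is,
\begin{equation}
|z|^2-|z'|^2=|z-\bar z|^2-|z'-\bar z|^2.
\label{eq:square}
\end{equation}
By linearity, $z-\bar z$ is the closed-loop trajectory from the origin under $\Delta w$. Drop $-|z'-\bar z|^2$ and take the supremum over $z'$. \hfill$\square$

For the second lemma, let $P^\infty\succeq0$ be the solution of the Lyapunov equation
\begin{equation}
P^\infty=F^{\infty\top}P^\infty F^\infty+Q+K^{\infty\top}RK^\infty,
\label{eq:lyapunov}
\end{equation}
and set
\begin{equation*}
\kappa=\|P^\infty\|\Bigl(1+2\sum_{j\ge1}\|(F^\infty)^j\|\Bigr).
\end{equation*}

\begin{lemma}
\label{lem:gain}
For all $d\in\mathcal{L}_2$, $J(u^\infty,d;0)\le\kappa\|d\|^2$.
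\end{lemma}

\textit{Proof}: Let $x\in\mathcal{L}_2$ be the closed-loop state and put
\begin{equation*}
y_t=F^\infty x_t=\sum_{j=1}^t(F^\infty)^jd_{t-j}.
\end{equation*}
By \eqref{eq:lyapunov}, $\ell_t=x_t^\top P^\infty x_t-y_t^\top P^\infty y_t$. Since $x_0=0$ and $x_{t+1}=y_t+d_t$,
\begin{equation}
\begin{aligned}
J(u^\infty,d;0)&=\sum_{t\ge0}\bigl(x_{t+1}^\top P^\infty x_{t+1}-y_t^\top P^\infty y_t\bigr)\\
&=\sum_{t\ge0}d_t^\top P^\infty(d_t+2y_t).
\end{aligned}
\label{eq:cost}
\end{equation}
By the Cauchy--Schwarz inequality, this is at most $\|P^\infty\|\,\|d\|\,(\|d\|+2\|y\|)$. The triangle inequality in $\mathcal{L}_2$ gives $\|y\|\le\|d\|\sum_{j\ge1}\|(F^\infty)^j\|$. \hfill$\square$

The following quantities are needed only to state the constants of \cite{kil}. Let $P$ and $F$ be the stabilizing Riccati solution and the closed-loop matrix of the linear quadratic regulator (LQR), and let $H=B(R+B^\top PB)^{-1}B^\top$. Put $\lambda=(1+\rho(F))/2$ and $\lambda^\infty=(1+\rho(F^\infty))/2$. Take any $c>1$ such that $\|F^j\|\le c\lambda^j$ and $\|(F^\infty)^j\|\le c(\lambda^\infty)^j$ for all $j\ge1$. With $\bar\lambda=\max\{\lambda,\lambda^\infty\}$, $\|\bar P\|=\max\{\|P\|,\|P^\infty\|\}$ and $h=c^2\|H\|\|P\|^2/(1-\lambda)^2$, the constants are
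\begin{align*}
k_1&=4\|\bar P\|+4c\|\bar P\|(2+X)\frac{\bar\lambda}{1-\bar\lambda}+2h,\\
k_2&=2\|\bar P\|+h.
\end{align*}
The second assertion below is the main theorem of \cite{kil} (Theorem 3.1 there).

\begin{theorem}
\label{thm:main}
If $\gamma$ is admissible and $w,w^\star\in\mathcal{L}_2$, then
\begin{equation}
\mathcal{R}(\mathcal{H}_\infty,w)\le\kappa\|\Delta w\|^2.
\label{eq:main}
\end{equation}
In particular, for all $x_0\in X_s$ and $\|w\|\le1$, the $\mathcal{H}_\infty$ controller satisfies
\begin{equation*}
\mathcal{R}(\mathcal{H}_\infty,w)\le k_1\|\Delta w\|+k_2\|\Delta w\|^2.
\end{equation*}
\end{theorem}

\textit{Proof}: The two lemmas give \eqref{eq:main}. Summing a geometric series,
\begin{equation*}
4\kappa\le4\|\bar P\|+8c\|\bar P\|\frac{\bar\lambda}{1-\bar\lambda}\le k_1.
\end{equation*}
If $\|w\|\le1=\|w^\star\|$, then $\|\Delta w\|\le2$, and so $\kappa\|\Delta w\|^2\le\frac12k_1\|\Delta w\|$. \hfill$\square$

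\textit{Remark 1}: In \cite{kil}, the regret \eqref{eq:regret} is also written as $\lim_{T\to\infty}\mathcal{R}_T$, with the stationary gain $K^\infty$. The proof bounds this limit directly. Take $z'$ optimal for horizon $T$ and sum over $t<T$ only. The right side of \eqref{eq:square} gains the term $-2p_T^\top\xi_T$, so
\begin{equation*}
\mathcal{R}_T\le J(u^\infty,\Delta w;0)+x_T^\top Q_Tx_T-2p_T^\top(x_T-x'_T).
\end{equation*}
The cost of $z'$ is at most that of $z$, which is bounded in $T$. Thus $x'_T$ is bounded by \eqref{eq:detect}, and the last two terms tend to zero.

\textit{Remark 2}: As $z'$ varies, $z'-\bar z$ runs through all trajectories of finite cost from the origin under $\Delta w$. By \eqref{eq:square}, the regret from $x_0$ under $w$ therefore \emph{equals} the regret from the origin under $\Delta w$. In particular, it is homogeneous of degree two in $\Delta w$.

\subsubsection{Finite horizon}
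Let $T\ge1$, $P_T^\infty=Q_T$ and
\begin{equation}
P_t^\infty=F_t^{\infty\top}P_{t+1}^\infty F_t^\infty+Q+K_t^{\infty\top}RK_t^\infty.
\label{eq:lyapunovT}
\end{equation}
The constants of \cite{kil} use a matrix $\bar P'\succeq P_t,P_t^\infty$ for $0\le t\le T$, where $P_t$ are the LQR Riccati matrices, and a matrix $\bar H\succeq B(R+B^\top P_tB)^{-1}B^\top$ for $0<t\le T$. They also use
\begin{equation*}
\bar\tau=\sqrt{\|\bar P'\|/\lambda_{\min}(Q)},\qquad \bar\eta=\sqrt{1-\bar\tau^{-2}},
\end{equation*}
and so presuppose $Q\succ0$. Note that $\bar\tau\ge1$, since $\bar P'\succeq P_0^\infty\succeq Q$. With $s=\sum_{j=0}^{T-1}\bar\eta^j$ and $h'=\bar\tau^2s^2\|\bar H\|\|\bar P'\|^2$, the constants are
\begin{align*}
k_1'&=4\|\bar P'\|+4\|\bar P'\|(2+X)\bar\tau\bar\eta s+2h',\\
k_2'&=2\|\bar P'\|+h'.
\end{align*}
Set $\kappa'=\|\bar P'\|(1+2\bar\eta s)$. The second assertion below is Theorem 3.2 of \cite{kil}.

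\begin{theorem}
If $Q\succ0$ and $\gamma$ is admissible, then $\mathcal{R}_T(\mathcal{H}_\infty,w)\le\kappa'\|\Delta w\|^2$ for every $w$. In particular, for all $x_0\in X_s$ and $\|w\|\le1$, the $\mathcal{H}_\infty$ controller satisfies
\begin{equation*}
\mathcal{R}_T(\mathcal{H}_\infty,w)\le k_1'\|\Delta w\|+k_2'\|\Delta w\|^2.
\end{equation*}
\end{theorem}

\textit{Proof}: In the definition of $\langle z,z'\rangle$, sum over $t<T$ and add $x_T^\top Q_Tx'_T$. The sum of \eqref{eq:telescope} is now $-p_T^\top\xi_T=-\bar x_T^\top Q_T\xi_T$, which cancels the terminal term. So \eqref{eq:square} holds again, and $\mathcal{R}_T\le J^T(u^\infty,d;0)$ with $d=\Delta w$.

Let $x$ be the closed-loop state from the origin under $d$, and put $y_t=F_t^\infty x_t$. With \eqref{eq:lyapunovT}, the computation \eqref{eq:cost} becomes
\begin{align*}
J^T(u^\infty,d;0)&=\sum_{t<T}d_t^\top P_{t+1}^\infty(d_t+2y_t)\\
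&\le\|a\|\,(\|a\|+2\|b\|),
\end{align*}
where $a_t=\|(P_{t+1}^\infty)^{1/2}d_t\|$ and $b_t=\|(P_{t+1}^\infty)^{1/2}y_t\|$. Since $P_t^\infty\preceq\bar\tau^2Q$, equation \eqref{eq:lyapunovT} gives
\begin{equation*}
F_t^{\infty\top}P_{t+1}^\infty F_t^\infty\preceq P_t^\infty-Q\preceq\bar\eta^2P_t^\infty.
\end{equation*}
This is the usual Lyapunov contraction; compare \cite[Prop.~2]{zhang}. As $x_t=y_{t-1}+d_{t-1}$, it yields $b_t\le\bar\eta(b_{t-1}+a_{t-1})$, with $b_0=0$. Hence $b_t\le\sum_{j=1}^t\bar\eta^ja_{t-j}$ and $\|b\|\le\bar\eta s\|a\|$. The first assertion follows from $\|a\|^2\le\|\bar P'\|\|d\|^2$, and the second from $4\kappa'\le k_1'$ and $\|\Delta w\|\le2$. \hfill$\square$

\section{NUMERICAL EXAMPLE}

Take the scalar system $A=B=Q=R=1$ of \cite{didinsky,kil}, here over an infinite horizon and with $\gamma^2=10$. Then $M=5/3$, $\Lambda=5/2$, $F^\infty=1/3$ and $P^\infty=13/8$, so $\kappa=13/4$. The worst-case disturbance $w_t^\star=(x_0/15)(2/5)^t$ has unit energy for $x_0=\sqrt{189}$.

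For $w=0$ the best offline input is the LQR input, with $P=(1+\sqrt5)/2$, and the regret is $r=189(P^\infty-P)\approx1.32$. By Remark~2, the regret is exactly $r\|\Delta w\|^2$ whenever $w$ is a multiple of $w^\star$. The bound \eqref{eq:main} is $3.25\|\Delta w\|^2$. For comparison, $c>1$, $\bar\lambda\ge2/3$ and $X\ge\sqrt{189}$ give $k_1>200$.

\section{CONCLUSIONS}

The regret bounds of \cite{kil} follow from subtracting the worst-case trajectory from both the online and the offline trajectory, which leaves the difference of their costs unchanged. Under the assumptions of that paper, the regret is at most quadratic in the disturbance-reality gap. It thus has the same order as the bound obtained there for the certainty equivalent controller, with $w^\star$ in the role of the prediction. Like \cite{kil}, we do not treat the minimax controller for initial states outside $X_s$.

\end{document}
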